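\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\pG}{\hat{\pi}_{0}^{G}}
\newcommand{\pGk}{\hat{\pi}_{0,k}^{G}}
\newcommand{\tG}{\tilde{\pi}_{0}^{G}}
\newcommand{\tGk}{\tilde{\pi}_{0,k}^{G}}

\begin{document}

\title{Adaptive FDR control with discrete data:\\ a short proof of the Chen--Doerge--Heyse theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimator of the proportion $\pi_0$ of true null hypotheses that Chen, Doerge and Heyse designed for discrete, heterogeneous p-values. Their main theorem asserts that, under independence, each leave-one-out inverse moment of the estimator is at most $1/\pi_0$, and that the induced adaptive Benjamini--Hochberg procedure controls the false discovery rate. We give a short, self-contained proof of both assertions. The inverse moment bound comes from one integral and Bernoulli's inequality, with no stochastic ordering, binomial comparison or case distinction. Like the original argument, ours concerns the estimator before it is truncated at $1$. We show that both assertions can fail after truncation, and we prove a corrected version for that case.
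\end{abstract}

\section{Introduction}\label{sec:intro}

For independent p-values, the Benjamini--Hochberg (BH) procedure at level $\alpha$ has false discovery rate (FDR) at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses \citep{BH}. Adaptive procedures gain power by dividing $\alpha$ by an estimate of $\pi_0$; see, e.g., \citet{STS}, \citet{BKY} and \citet{BR09}. The usual estimates are too large when the p-values come from discrete tests. For this reason \citet{CDH} gave each p-value its own threshold, taken from the support of its null distribution. Their main result, Theorem 2 of that paper, has two parts: an inverse moment bound for each true null hypothesis, and FDR control for the adaptive BH procedure.

The difficulty is that different thresholds produce a sum of indicators with unequal weights and unequal success probabilities. The classical formula for the inverse moment of a binomial variable does not apply to such a sum. Earlier work meets this difficulty in three ways.
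\begin{itemize}
\item[(i)] \emph{Pointwise comparison with a binomial variable.} This is the original argument. It passes from $\lambda\le\tau$ to $(1-\lambda)^{-1}\ge(1-\tau)^{-1}$, which is the wrong direction. An error in the proof was reported by \citet{Biswas}. As \citet{BC} explain, the repair in \citet{CD} requires the tuning values to lie in all the supports, so that the thresholds no longer differ between hypotheses.
\item[(ii)] \emph{Comparison in the convex order.} \citet[Proposition 2.1]{MD} use properties of the convex order to bound the inverse moments of a large class of estimators, and then apply Theorem 11 of \citet{BR09}. Applying their proposition at each tuning value and using Jensen's inequality gives both parts of the theorem for the untruncated estimator. This is the closest earlier work, and the simplest complete route to the theorem that we know of.
\item[(iii)] \emph{Summing over the true null hypotheses.} \citet[Section 4.1]{IWR} avoid the convex order by bounding only the sum of the inverse moments, which they point out is easier than bounding each one. This gives an elementary proof of FDR control. It does not give the first part of the theorem, since the terms of the sum are unequal for heterogeneous p-values.
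\end{itemize}

In this article, we bound each inverse moment directly. The estimator is a multiple of $1+\sum_iX_i$, where the $X_i$ are independent, lie in $[0,1]$, and have mean at least a constant $\nu>0$ under the null. For a sum of $s$ null terms,
\[
\E\frac{1}{1+\sum_iX_i}=\int_0^1\prod_i\E(1-u)^{X_i}\,du\le\int_0^1(1-\nu u)^{s}\,du\le\frac1{(s+1)\nu}.
\]
This line takes the place of the convex order comparison, its extension to sums, the binomial formula and the use of Jensen's inequality over tuning values. Its ingredients are classical. Computing negative moments by integrating a generating function is the method of \citet{CS}, and bounding an exponential by its chord is familiar from \citet{Hoeffding}. The step from inverse moments to the FDR is the argument of \citet[Lemma 3.2(i)]{BR08} and \citet[Theorem 11]{BR09}. We write it out, so that no cited result is needed.

One point about the statement needs care. Algorithm 1 of \citet{CDH} truncates its trial estimators at $1$, whereas the proofs there work with the untruncated formula throughout. We prove the whole theorem for the untruncated formula. With truncation the theorem is false, and we show that it holds up to a factor $1+O(m_0^{-1/2})$, where $m_0$ is the number of true null hypotheses.

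Section~\ref{sec:est} recalls the estimator and rewrites it in the form used above. Section~\ref{sec:proc} states the results, and Section~\ref{sec:disc} is a short discussion. All proofs are in Appendix~\ref{app:proofs}.

\section{The estimator of the proportion}\label{sec:est}

Write $Q_s=\{1,\ldots,s\}$. The null hypotheses $H_1,\ldots,H_m$ have p-values $P_1,\ldots,P_m\in[0,1]$. The true ones are indexed by $I_0$, and we put $m_0=|I_0|$ and $\pi_0=m_0/m$. We take $m_0\ge1$, since otherwise the FDR is $0$. Two assumptions are used:
\begin{itemize}
\item[A1)] $\Prob(P_i\le t)\le t$ for every $i\in I_0$ and $t\ge0$.
\item[A2)] $P_1,\ldots,P_m$ are independent.
\end{itemize}

\subsection{Guiding values and trial estimators}

Let $S_i$ be the known support of the null distribution of $P_i$, and let $C=\{i:S_i=\{1\}\}$. Fix ``guiding values'' $0\le\tau_1\le\cdots\le\tau_n<1$ such that $S_i$ meets $[0,\tau_1]$ for each $i\notin C$. For such $i$, put $\lambda_{ij}=\sup(S_i\cap[0,\tau_j])$. The ``trial estimators'' of \citet{CDH} and their average are
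\begin{equation}\label{eq:def}
\beta(\tau_j)=\frac1m\Bigg(\frac1{1-\tau_j}+\sum_{i\notin C}\frac{\ind{P_i>\lambda_{ij}}}{1-\lambda_{ij}}+|C|\Bigg),
\qquad
\pG=\frac1n\sum_{j=1}^n\beta(\tau_j).
\end{equation}
All we need from this construction is that $C$, $\tau_j$ and $\lambda_{ij}$ are nonrandom and that $0\le\lambda_{ij}\le\tau_j<1$.

\subsection{A representation by fractional counts}

Let $\nu\in(0,1]$ be the harmonic mean of $1-\tau_1,\ldots,1-\tau_n$, so that $\frac{\nu}{n}\sum_j(1-\tau_j)^{-1}=1$. Put
\[
X_i=\frac{\nu}{n}\sum_{j=1}^n\frac{\ind{P_i>\lambda_{ij}}}{1-\lambda_{ij}}\quad(i\notin C),
\qquad X_i=\nu\quad(i\in C).
\]
Each $X_i$ is a nondecreasing function of $P_i$ alone, and
\begin{equation}\label{eq:rep}
\pG=\frac{1+\sum_{i=1}^mX_i}{m\nu},\qquad 0\le X_i\le1,\qquad \E X_i\ge\nu\ \text{ for } i\in I_0 .
\end{equation}
The identity restates \eqref{eq:def}, the bound $X_i\le1$ follows from $\lambda_{ij}\le\tau_j$, and the bound on the mean follows from A1). Thus $\pG$ has the form of the estimator in \citet{STS} with tuning parameter $1-\nu$, except that a hypothesis may contribute a fraction of a count. In particular, $\E\pG>\pi_0$.

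\section{The adaptive BH procedure induced by the estimator}\label{sec:proc}

Fix $\alpha\in(0,1)$. Let $P_{(1)}\le\cdots\le P_{(m)}$ be the ordered p-values and set $P_{(0)}=0$. Given a positive estimator $\hat\pi$, the adaptive BH procedure computes
\begin{equation}\label{eq:R}
R=\max\Big\{0\le r\le m:\ P_{(r)}\le\frac{\alpha r}{m\hat\pi}\Big\}
\end{equation}
and rejects $H_i$ when $P_i\le\alpha R/(m\hat\pi)$. By the maximality of $R$, it makes exactly $R$ rejections. Hence
\[
\mathrm{FDR}=\sum_{k\in I_0}\E\,\frac{\ind{H_k\text{ is rejected}}}{R\vee1}.
\]
The procedure is called conservative if $\mathrm{FDR}\le\alpha$.

\subsection{Conservativeness without truncation}

For $k\in I_0$, let $\beta_k(\tau_j)$ and $\pGk$ be the quantities in \eqref{eq:def} with $P_k$ replaced by $0$.

\begin{theorem}\label{thm:main}
Assume A1) and A2).
\begin{enumerate}
\item For every $n\ge1$, $j\in Q_n$ and $k\in I_0$,
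\[
\E\frac1{\beta_k(\tau_j)}\le\frac{1-\tau_j^{m_0}}{\pi_0}\le\frac1{\pi_0}
\qquad\text{and}\qquad
\E\frac1{\pGk}\le\frac{1-(1-\nu)^{m_0}}{\pi_0}\le\frac1{\pi_0}.
\]
\item The adaptive BH procedure with $\hat\pi=\pG$ has $\mathrm{FDR}\le\alpha\big(1-(1-\nu)^{m_0}\big)\le\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains both conclusions of Theorem 2 of \citet{CDH}. It needs neither their hypothesis $I_0\cap C=\varnothing$ nor the common support condition added by \citet{CD}. The factor $1-\tau_j^{m_0}$ is the one that the binomial formula gives for Storey's estimator with uniform null p-values \citep{BKY}, so heterogeneity costs nothing in the bound.

\subsection{The effect of truncation}

Put $\tilde\beta(\tau_j)=\min\{1,\beta(\tau_j)\}$ and $\tG=n^{-1}\sum_j\tilde\beta(\tau_j)$. As before, a subscript $k$ means that $P_k$ is replaced by $0$. The next result is not used in proving Theorem~\ref{thm:main}. It explains why that theorem must be stated without truncation.

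\begin{theorem}\label{thm:trunc}
The truncated estimators have the following properties.
\begin{enumerate}
\item There are discrete p-values satisfying A1) and A2), with $C=\varnothing$, for which $\E(1/\tilde\beta_k(\tau_j))$ and $\E(1/\tGk)$ exceed $1/\pi_0$, and the adaptive BH procedure with $\hat\pi=\tG$ and $\alpha=0.05$ has $\mathrm{FDR}>\alpha$.
\item Assume A1) and A2). Let $\kappa=1$ if $\pi_0\le1-\tau_n$, and otherwise let
\[
\kappa=1+\frac12\sqrt{\frac{\tau_n}{(1-\tau_n)m_0}} .
\]
Then both inverse moments are at most $\kappa/\pi_0$ for all $j\in Q_n$ and $k\in I_0$, and the adaptive BH procedure with $\hat\pi=\tG$ has $\mathrm{FDR}\le\kappa\alpha$.
\end{enumerate}
\end{theorem}

The loss is small in large problems. For $\tau_n=0.5$, $m_0\ge500$ and $\alpha=0.05$, the FDR is below $0.0512$. An excess of order $m^{-1/2}$ for a truncated Storey estimator also appears in \citet[Section 4.2.1]{LB}.

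\section{Discussion}\label{sec:disc}

We have shown that the individual inverse moment bounds, and with them FDR control, follow from the three facts in \eqref{eq:rep}. The integral turns a sum of independent terms into a product whose factors can be bounded one at a time, so it does not matter that their distributions differ.

The same device handles weights. If the $B_i$ are independent Bernoulli variables with mean $\nu$ and $w_i\in[0,1]$, then concavity gives $\E(1-u)^{w_iB_i}\le(1-\nu u)^{w_i}$. Integrating the product yields
\[
\E\frac1{1+\sum_iw_iB_i}\le\frac1{\nu(1+\sum_iw_i)},
\]
which is the upper bound in the inverse binomial lemma of \citet{RBWJ}. The second procedure studied by \citet{CDH}, the adaptive Benjamini--Hochberg--Heyse procedure, lies outside their theorem, and we make no claim about it.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

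\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part 1.} Fix $k\in I_0$ and let $J=I_0\setminus\{k\}$. For $u\in[0,1)$ and $x\in[0,1]$ we have Bernoulli's inequality $(1-u)^x\le1-ux$, because the left side is convex in $x$ and the two sides agree at $x=0$ and $x=1$. By \eqref{eq:rep}, this gives $\E(1-u)^{X_i}\le1-\nu u$ for $i\in J$. Tonelli's theorem and independence now give
\begin{equation}\label{eq:key}
\E\frac1{1+\sum_{i\in J}X_i}
=\int_0^1\prod_{i\in J}\E(1-u)^{X_i}\,du
\le\int_0^1(1-\nu u)^{m_0-1}\,du
=\frac{1-(1-\nu)^{m_0}}{m_0\nu}.
\end{equation}
Since $m\nu\,\pGk\ge1+\sum_{i\in J}X_i$, the bound for $\pGk$ follows. The bound for $\beta_k(\tau_j)$ is the special case in which $\tau_j$ is the only guiding value.

\medskip\noindent
\textbf{Part 2.} Fix $k\in I_0$ and condition on $(P_i)_{i\ne k}$. Then $a=\alpha/(m\pGk)$ is a constant, and by A2) the distribution of $P_k$ is unchanged. Let $R(x)$ be the number of rejections when $P_k=x$. Raising $x$ lowers neither the ordered p-values nor $\pG$, so $R(x)$ is nonincreasing by \eqref{eq:R}.

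Let $A$ be the set of $x\in[0,1]$ at which $H_k$ is rejected; it contains $0$. Each $x\in A$ satisfies $R(x)\ge1$ and, because $\pG\ge\pGk$, also $x\le aR(x)$. Choose $y\in A$ with the smallest value of the integer $R(y)$. For any $x\in A$, the point $x\vee y$ is in $A$, so
\[
x\le x\vee y\le aR(x\vee y)\le aR(y).
\]
Hence, by the choice of $y$ and A1),
\[
\E\bigg(\frac{\ind{P_k\in A}}{R(P_k)\vee1}\,\bigg|\,(P_i)_{i\ne k}\bigg)
\le\frac{\Prob\big(P_k\le aR(y)\mid(P_i)_{i\ne k}\big)}{R(y)}\le a .
\]
Taking expectations and summing over $k$, we obtain
\begin{equation}\label{eq:fdr}
\mathrm{FDR}\le\frac{\alpha}{m}\sum_{k\in I_0}\E\frac1{\pGk}.
\end{equation}
By Part 1, the right side is at most $\alpha(1-(1-\nu)^{m_0})$. \qed

\subsection{Proof of Theorem~\ref{thm:trunc}}

\textbf{Part 1.} Let $m=m_0=3$ and $\alpha=1/20$. Let $P_i=N_i/60$, where $N_1,N_2,N_3$ are independent and uniform on $Q_{60}$. Take any guiding values in $[1/15,1/2]$. This covers the sequence recommended in Section 3.2 of \citet{CDH}, which here runs from $31/120$ to $1/2$. It also covers the single value $1/2$, which lies in every support.

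If all $N_i\le4$, every indicator in \eqref{eq:def} vanishes, and
\[
\beta(\tau_j)=\beta_k(\tau_j)=\frac1{3(1-\tau_j)}\le\frac23 .
\]
So $\tilde\beta_k(\tau_j)$ and $\tGk$ never exceed $1$ and are at most $2/3$ with positive probability. Their inverse moments therefore exceed $1=1/\pi_0$.

All hypotheses are true, so the FDR is the probability of making a rejection. The ordinary BH procedure has critical values $1/60$, $2/60$ and $3/60$. It makes a rejection on exactly three disjoint sets of triples $(N_1,N_2,N_3)$:
\begin{itemize}
\item the $60^3-59^3=10621$ triples containing a $1$;
\item the $3\cdot58+1=175$ triples with no $1$ and at least two $2$'s;
\item the $4$ triples in $\{2,3\}^3$ with at most one $2$.
\end{itemize}
These make up $10800=\alpha\cdot60^3$ triples. Since $\tG\le1$, the adaptive procedure makes a rejection on each of them. It also does so on $(4,4,4)$, where $\alpha/\tG\ge3/40>4/60$. Thus $\mathrm{FDR}\ge\alpha+60^{-3}$.

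\medskip\noindent
\textbf{Part 2.} Fix $j$ and $k$. Form $\nu=1-\tau_j$ and the $X_i$ from the single guiding value $\tau_j$. For $i\in J=I_0\setminus\{k\}$, the variable $X_i'=\nu X_i/\E X_i$ lies in $[0,X_i]$ and has mean $\nu$. Put
\[
Z=\frac{1+\sum_{i\in J}X_i'}{m_0\nu}.
\]
Then
\[
\beta_k(\tau_j)\ge\pi_0Z,\qquad Z\le\frac1\nu,\qquad \E Z=1+\frac{\tau_j}{(1-\tau_j)m_0},\qquad \E\frac1Z\le1,
\]
where the last bound is \eqref{eq:key} applied to the $X_i'$. The first bound gives $\pi_0/\tilde\beta_k(\tau_j)\le\max\{\pi_0,1/Z\}$.

If $\pi_0\le1-\tau_n$, then $\pi_0\le\nu\le1/Z$, so this maximum equals $1/Z$ and has mean at most $1$. In general it is at most
\[
\max\{1,1/Z\}=\tfrac12\big(1+1/Z+|1-1/Z|\big),
\]
and the Cauchy--Schwarz inequality gives
\[
\big(\E|1-1/Z|\big)^2\le\E\frac1Z\cdot\E\frac{(Z-1)^2}{Z}\le\E\Big(Z-2+\frac1Z\Big)\le\frac{\tau_j}{(1-\tau_j)m_0}.
\]
Since $\tau_j\le\tau_n$, we have $\E(1/\tilde\beta_k(\tau_j))\le\kappa/\pi_0$ in both cases. Convexity of $x\mapsto1/x$ extends this bound to the average $\tGk$. Finally, the proof of \eqref{eq:fdr} used only that the estimator is positive and nondecreasing in each p-value. It therefore applies to $\tG$ and gives $\mathrm{FDR}\le\kappa\alpha$. \qed

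\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Benjamini et~al.(2006)]{BKY}
Benjamini, Y., Krieger, A.~M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93, 491--507.

\bibitem[Biswas(2020)]{Biswas}
Biswas, A. (2020). Regarding paper ``Multiple testing with discrete data: Proportion of true null hypotheses and two adaptive FDR procedures'' by Xiongzhi Chen, Rebecca W. Doerge, and Joseph F. Heyse. Letter to the editor, \emph{Biom. J.}

\bibitem[Biswas and Chattopadhyay(2020)]{BC}
Biswas, A. and Chattopadhyay, G. (2020). Modified estimator for the proportion of true null hypotheses under discrete setup with proven FDR control by the adaptive Benjamini--Hochberg procedure. arXiv:2009.03803.

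\bibitem[Blanchard and Roquain(2008)]{BR08}
Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.

\bibitem[Blanchard and Roquain(2009)]{BR09}
Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.

\bibitem[Chao and Strawderman(1972)]{CS}
Chao, M.~T. and Strawderman, W.~E. (1972). Negative moments of positive random variables. \emph{J. Amer. Statist. Assoc.} 67, 429--431.

\bibitem[Chen and Doerge(2020)]{CD}
Chen, X. and Doerge, R.~W. (2020). Comments on Dr.\ Aniket Biswas' letter to the editor. \emph{Biom. J.}

\bibitem[Chen et~al.(2018)]{CDH}
Chen, X., Doerge, R.~W. and Heyse, J.~F. (2018). Multiple testing with discrete data: proportion of true null hypotheses and two adaptive FDR procedures. \emph{Biom. J.} 60, 761--779. Statements and numbering are cited from arXiv:1410.4274.

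\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Ignatiadis et~al.(2026)]{IWR}
Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

\bibitem[Li and Barber(2019)]{LB}
Li, A. and Barber, R.~F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81, 45--74. Numbering is cited from arXiv:1606.07926.

\bibitem[Meah and D\"ohler(2026)]{MD}
Meah, I. and D\"ohler, S. (2026). Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557 (first version 2023).

\bibitem[Ramdas et~al.(2019)]{RBWJ}
Ramdas, A., Barber, R.~F., Wainwright, M.~J. and Jordan, M.~I. (2019). A unified treatment of multiple testing with prior knowledge using the p-filter. \emph{Ann. Statist.} 47, 2790--2821.

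\bibitem[Storey et~al.(2004)]{STS}
Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

\end{thebibliography}

\end{document}
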